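# Sharp Grid Sizes for Nonparametric Sequential Change-point Detection on Beta AR($p$) Models with Fixed Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional time series can be monitored by comparing empirical distribution functions at $d$ points, usually equally spaced quantiles. We determine how many points are needed when the data follow generalized Beta AR($p$) models before and after the change. The models share a dispersion parameter, mix at a uniform geometric rate, and have conditional means in a fixed interval $I\subset(0,1)$.

With $m$ initial observations, the threshold for a nonrandom grid is $\log m/(2\lambda)$. Any larger multiple of $\log m$ suffices to detect marginal changes at the rate $m^{-1/2}$ in Kolmogorov distance, while any smaller multiple loses a power of $m$ in the worst case. Equally spaced quantiles need exponentially more points. When the pre-change conditional mean fills $I$, their threshold is $m^{\kappa}$ for the maximum statistic, and $m^{\kappa_H}$ for attaining the rate $m^{-1/2}$ in Hellinger distance up to logarithms. The constants are given by elliptic integrals depending only on $I$, and $(\kappa,\kappa_H)\to(1/\pi,2/\pi)$ as $I$ widens. For independent pre-change data, the lower bounds involving $\lambda$ and $\kappa_H$ hold for every procedure that sees new data only through the grid.

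## 1 Introduction

Nonparametric sequential change-point detection often compares the empirical cumulative distribution function (CDF) of incoming data with that of $m$ initial observations. There are two common designs: a supremum over all arguments, and a finite grid.

Supremum-type detectors are developed in [1]. They respond to any change in the marginal distribution, but for dependent data their thresholds are obtained by resampling.

Grid-type detectors avoid this cost. In [2], Liu and Andrews monitor the generalized Beta AR($p$) model of [3] at 5, 10 or 20 equally spaced quantiles. They prove that the power tends to one, assuming that the two CDFs differ at a grid point. Finite grids are also used for open-end monitoring in [4]. In [5], the authors study quickest detection from binned data, again assuming that the change is visible in the bins. These results do not say how large a change can escape the grid, or which grid makes that size smallest.

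Without a model, a change of size of order $1/d$ can hide inside one of the cells, so the rate $m^{-1/2}$ requires order $\sqrt m$ points. For chi-square tests, the number of equiprobable cells is studied in [6], and the effect of the tails of the alternative in [7]. In [8], logarithmically many cells are shown to preserve the Hellinger distance between two distributions up to a constant, but the cells depend on both distributions. A monitoring grid has to be chosen before the alternative is known.

In this work, we find sharp thresholds for generalized Beta AR($p$) models with a common dispersion, a common range of conditional means and uniform mixing. One grid with about $\log m/(2\lambda)$ points serves all of these models, and the constant cannot be lowered for nonrandom grids. In contrast, for some independent pre-change models, no procedure based on $m^{o(1)}$ equally spaced quantiles attains any polynomial rate. We also find the exact powers of $m$ at which quantile grids become adequate, for the maximum statistic in Kolmogorov distance and for arbitrary grid procedures in Hellinger distance.

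Several ideas in the proofs come from approximation theory. The link between widths of analytic classes and conformal moduli goes back to Erokhin; see [9]. Related approximation rates for Gaussian mixtures are obtained in [10]. Our quantile exponents answer a version of the question in [11], namely where a weighted function can attain its supremum. The failure of equal spacing is analogous to the instability in [12].

Section 2 specifies the model and the constants. Section 3 treats optimal grids, and Section 4 treats equally spaced quantiles. Section 5 evaluates the thresholds in an example. The longer proofs are collected in the Appendix.

## 2 Generalized Beta AR($p$) Model

### 2.1 Model Specification

Let $g(x)=\log\{x/(1-x)\}$, and let $\mathcal F_t$ be the history of the observations $X_t$ and the exogenous variables $W_t$. Given $\mathcal F_{t-1}$ and $W_t$,
$$
X_t\sim\mathrm{Beta}(\tau\mu_t,\tau(1-\mu_t)),\qquad g(\mu_t)=\varphi_0+\sum_{i=1}^p\varphi_i\mathcal A(X_{t-i})+\sum_{i=0}^q\phi_iW_{t-i},
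$$
where $\mathcal A$ and $W_t$ are bounded. Write $F_0,F_1$ for the stationary CDFs of $X_t$ before and after the change, and $\pi_0,\pi_1$ for the stationary laws of $\mu_t$. Fix $\tau>0$, $K>0$, $\varrho\in(0,1)$ and $I=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+<1$.

**Assumption 1.** The pre-change and post-change models each satisfy the following, for all initial values.

(a) The dispersion parameter is $\tau$, and $\mu_t\in I$.

(b) For $l\ge1$, the law of $X_{t+l}$ given $\mathcal F_t$ is within total variation distance $K\varrho^l$ of the stationary marginal law.

The coefficients, the orders, the $x$-link $\mathcal A$ and the law of $\{W_t\}$ may all change. We call a model *independent* if $g(\mu_t)=W_t$ and the $W_t$ are i.i.d. Every law on $I$ defines an independent model satisfying Assumption 1.

**Assumption 2.** For some $c_0>0$ and integer $j\ge0$,
$$
\pi_0(d\mu)\ge c_0\,w(\mu)\,d\mu\ \text{ on } I,\qquad w(\mu)=\{(\mu-\mu_-)(\mu_+-\mu)\}^j .
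$$

**Remark 1.** Assumption 2 says that the pre-change mean fills $I$. It allows feedback of any order. Take the truncated logit $x$-link of [2] and a finite-order Markov exogenous process with transition density bounded below. Doeblin's condition gives Assumption 1(b) for some $K$ and $\varrho$. The law of the regressors dominates a multiple of Lebesgue measure on their box of possible values. Hence Assumption 2 holds with $I$ equal to the range of $\mu_t$.

### 2.2 Constants of the Model

Define
$$
R(t)=\big|(\cos\pi t-\cos\pi\mu_-)(\cos\pi t-\cos\pi\mu_+)\big|^{-1/2},\qquad J_0=\int_0^{\mu_-}R,\qquad J_1=\int_{\mu_-}^{\mu_+}R,
$$
and put $\sigma_-=R(0)/J_0$ and $\sigma_+=R(1)/J_0$. Let $I^*$ be the image of $I$ under $\mu\mapsto(2\mu-\mu_-)/(1+\mu_+-\mu_-)$. Our three constants are
$$
\lambda=\frac{\pi J_0}{J_1},\qquad \kappa=\kappa(I)=\frac12\max\{\mu_-\sigma_-,\,(1-\mu_+)\sigma_+\},\qquad \kappa_H=2\kappa(I^*).
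$$
None of them depends on $\tau$, $p$ or $q$. Appendix 1 shows that $J_0=\int_{\mu_+}^1R$ as well, so the reflection $x\mapsto1-x$ exchanges $\sigma_-$ and $\sigma_+$.

**Lemma 2.1.** We have $\kappa<1/\pi$ and $\kappa_H<2/\pi$. These bounds are the limits as $\mu_-\to0$ with $\mu_+$ bounded away from zero.

*Proof.* For $0<t<1$, concavity of the sine gives
$$
\frac{R(\mu_-t)}{R(0)}=\prod_\pm\Big(1-\frac{\sin^2(\pi\mu_-t/2)}{\sin^2(\pi\mu_\pm/2)}\Big)^{-1/2}>(1-t^2)^{-1/2}.
$$
Integrating gives $1/(\mu_-\sigma_-)>\pi/2$, and dominated convergence gives the limit $\pi/2$. The other term in $\kappa$ is bounded by reflection. The same argument applies to $I^*$. ∎

## 3 Nonparametric Change-point Detection on an Optimal Grid

### 3.1 Close-end Monitoring Procedure

Fix $N>0$, $s^*\in(1,N+1)$ and $\alpha\in(0,1/2)$, and let $m$ be large. The series starts in a fixed stationary pre-change model, and monitoring ends at $n_m=\lfloor(N+1)m\rfloor$. Under $H_0$ there is no change. Under $H_a$ the post-change model, which may depend on $m$, takes over after time $k^*=\lfloor ms^*\rfloor$.

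Let $\hat F_{1:k}$ be the empirical CDF of $X_1,\dots,X_k$. For a grid $\boldsymbol x=(x_1,\dots,x_d)$, put
$$
D(m,k,x)=\frac{k}{\sqrt m}\big(\hat F_{1:k}(x)-\hat F_{1:m}(x)\big),\qquad T_m=\max_{m<k\le n_m}\max_{i\le d}|D(m,k,x_i)|.
$$
The application in [2] uses $d^{-1}\sum_iD(m,k,x_i)^2$, multiplied by a time weight that is bounded for $k\ge k^*$. After the change, that statistic is therefore bounded whenever $T_m$ is.

**Definition 1.** A *grid procedure* is any possibly randomized alarm rule based on $X_1,\dots,X_m$ and the indicators $\mathbb 1(X_t\le x_i)$, for $m<t\le n_m$ and $i\le d$.

Let $r_m(\boldsymbol x)$ be the infimum of those $r$ for which some grid procedure has false alarm probability at most $\alpha$, and power at least $1-\alpha$ against every post-change model in Assumption 1 with $\|F_1-F_0\|\ge r$. Here $\|\cdot\|$ is the supremum norm. Define $r_m^H(\boldsymbol x)$ in the same way, using the Hellinger distance $h(F_0,F_1)$ between the marginals.

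As in [2], the procedures do not use $W_t$. In the lower bounds they may know the pre-change model and $k^*$. The statistics in the upper bounds use neither. Positive constants $c,C$ may depend on the fixed quantities above, but not on $m$, $d$, the grid or the post-change model.

### 3.2 The Design of the Grid

**Theorem 3.1.** Let Assumption 1 hold and let $0<\eta<\lambda$.

(a) For every $d$ there is a $d$-point grid, depending only on $\tau,I,d$ and $\eta$, such that
$$
\|F_1-F_0\|\le C_\eta\Big(\max_i|F_1(x_i)-F_0(x_i)|+e^{-(\lambda-\eta)d}\Big) \tag{1}
$$
for all pairs of models. A threshold rule for $T_m$ on this grid gives
$$
r_m(\boldsymbol x)\le C_\eta\big(m^{-1/2}+e^{-(\lambda-\eta)d}\big).
$$

(b) Let Assumption 2 also hold. For every nonrandom $d$-point grid there is an independent post-change model with
$$
F_1(x_i)=F_0(x_i)\ \text{ for all } i,\qquad \|F_1-F_0\|\ge c_\eta e^{-(\lambda+\eta)d}.
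$$
For these changes, $T_m=O_p(1)$. If the pre-change model is independent, then
$$
r_m(\boldsymbol x)\ge c_\eta\big(m^{-1/2}+e^{-(\lambda+\eta)d}\big).
$$

Appendix 4 contains the proof. For $d\sim a\log m$, the rate $m^{-1/2}$ is attained if $a>1/(2\lambda)$. If $a<1/(2\lambda)$, the best rate over nonrandom grids is $m^{-\lambda a+o(1)}$ for the independent models in (b). The lower bound allows the grid to be tailored to $F_0$.

An extra factor $\log\log m$ buys a grid in closed form that works for both distances.

**Proposition 3.1.** Let Assumptions 1–2 hold and let $C_1$ be a sufficiently large constant. Define $x_i$ by
$$
g(x_i)=\sinh\{i/(C_1\log m)\},
$$
using all integers $i$ with $|g(x_i)|\le C_1\log m$. This grid has $O(\log m\log\log m)$ points, and
$$
r_m(\boldsymbol x)\le Cm^{-1/2},\qquad r_m^H(\boldsymbol x)\le m^{-1/2}(\log m)^C .
$$

Appendix 5 contains the proof.

## 4 Power of Equally Spaced Quantiles

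In this section $\boldsymbol x$ consists of the quantiles of orders $i/(d+1)$, $1\le i\le d$, of either $F_0$ or $\hat F_{1:m}$. These correspond to the simulations and the application in [2]. The exponent $\kappa'>0$ is fixed.

**Theorem 4.1.** Let Assumptions 1–2 hold.

(a) If $d\ge m^{\kappa'}$ with $\kappa'>\kappa$, a threshold rule for $T_m$ gives $r_m(\boldsymbol x)\le Cm^{-1/2}$. Moreover, $T_m\to\infty$ in probability whenever $\sqrt m\,\|F_1-F_0\|\to\infty$.

(b) If $d\le m^{\kappa'}$ with $\kappa'<\kappa$, there are $\delta>0$ and independent post-change models with $\|F_1-F_0\|\ge m^{-1/2+\delta}$ and $T_m=O_p(1)$.

(c) If $d=m^{o(1)}$ and the pre-change model is independent, then $r_m(\boldsymbol x)\ge m^{-o(1)}$.

Parts (a) and (b) locate the threshold for $T_m$. Another statistic could give more weight to the extreme quantiles, and we do not determine the Kolmogorov threshold over all such statistics. In Hellinger distance, we obtain a threshold that is sharp over all grid procedures.

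**Theorem 4.2.** Let Assumptions 1–2 hold.

(a) If $d\ge m^{\kappa'}$ with $\kappa'>\kappa_H$, then $r_m^H(\boldsymbol x)\le m^{-1/2}(\log m)^C$.

(b) If $d\le m^{\kappa'}$ with $\kappa'<\kappa_H$ and the pre-change model is independent, then $r_m^H(\boldsymbol x)\ge m^{-1/2+\delta}$ for some $\delta>0$. In fact, there are changes of at least this size against which the power of every grid procedure exceeds its false alarm probability by only $o(1)$.

The upper bounds are proved in Appendix 5 and the lower bounds in Appendix 6. The changes in parts (b) add a rapid oscillation to the density of the conditional mean. The Beta noise smooths it out, except far in one tail, beyond the most extreme quantile. When the pre-change model is independent, only the law of the exogenous variable changes.

## 5 Application to Conditional Means between 0.1 and 0.9

Let $I=[a,1-a]$, and let $\mathsf K$ be the complete elliptic integral of the first kind as a function of its modulus. Then
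$$
J_0=\mathsf K(\sin\pi a)/\pi,\qquad J_1=2\mathsf K(\cos\pi a)/\pi,\qquad R(0)=1/\sin\pi a .
$$
For $a=0.1$ we have $I^*=[1/18,17/18]$ and $\lambda\approx0.973$. Table 1 lists the thresholds for an independent pre-change model with $\mu_t$ uniform on $I$.

**Table 1.** Asymptotic thresholds for the number of grid points.

| Grid | Distance | Procedures | Threshold |
|---|---|---|---|
| Best nonrandom grid | Kolmogorov | All grid procedures | $0.514\log m$ |
| Equally spaced quantiles | Kolmogorov | $T_m$ | $m^{0.316}$ |
| Equally spaced quantiles | Hellinger | All grid procedures | $m^{0.635}$ |

The multiplicative constants in the theorems depend on $\tau$, so the table is not a finite-sample prescription.

## Appendix

### Appendix 1. Analytic Estimates

We work on the scale $y=g(x)$, with $Y_t=g(X_t)$ and $y_i=g(x_i)$. From now on $F_0,F_1$ are the stationary CDFs of $Y_t$, their densities are $f_0,f_1$, and $\Delta=F_1-F_0$. Put $b(z)=B(\tau z,\tau(1-z))$, where $B$ is the Beta function, and $\ell(\varepsilon)=\log(e+1/\varepsilon)$.

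Given $\mu_t=\mu$, the density of $Y_t$ is $e^{\tau\mu y}(1+e^y)^{-\tau}/b(\mu)$. It is at most $C\bar f(y)$, where
$$
\bar f(y)=x^{\tau\mu_-}(1-x)^{\tau(1-\mu_+)},\qquad x=g^{-1}(y).
$$
Under Assumption 2, integration near the endpoints of $I$ gives
$$
f_0(y)\ge c\,\bar f(y)(1+|y|)^{-j-1}. \tag{2}
$$

We study functions of the form
$$
u(y)=(1+e^y)^{-\tau}G(y),\qquad G(y)=\int_Ie^{\tau\mu y}\,\nu(d\mu), \tag{3}
$$
where $\nu$ is a signed measure of total variation at most $C$. Two instances matter.

- The function $\Delta'$ has this form, with $\nu=(\pi_1-\pi_0)/b$.
- The function $u^*=\Delta'/\sqrt{\bar f}$ has this form with $(\tau,I)$ replaced by $(\tau^*,I^*)$, where $\tau^*=\tau(1+\mu_+-\mu_-)/2$. Its measure is the affine image of the same $\nu$, and its envelope is $\sqrt{\bar f}$.

Every result about (3) thus also applies to $u^*$, with the constants of $(\tau^*,I^*)$. Since $|u(y)|\le Ce^{-c|y|}$,
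$$
\|u\|_1\le C\|u\|\,\ell(\|u\|). \tag{4}
$$

**Lemma A.1.** For $f=u$ or $f=\Delta$, we have $|f'(y)|\le C\|f\|\,\ell(\|f\|)/(1+|y|)$.

*Proof.* On $\{|\Im y|<2\}\cup\{|\Re y|>1\}$, the function $u$ is analytic and bounded by $Ce^{-c|\Re y|}$. Horizontal integration from $\pm\infty$ shows that $\Delta$ is also analytic and bounded there. This region contains the disc of radius $(1+|y|)/4$ about each real $y$.

Rescale that disc to the unit disc, and put $\varepsilon=\|f\|$. In either half-disc, the harmonic measure of the semicircle at $z$ is at most $2|z|$. The two-constants theorem gives $|f(z)|\le\varepsilon(C/\varepsilon)^{2|z|}$. This is $O(\varepsilon)$ for $|z|\le1/(2\ell(\varepsilon))$, and Cauchy's estimate finishes the proof. ∎

We have $h^2=\int u^{*2}\bar f/(\sqrt{f_0}+\sqrt{f_1})^2$. By (2), this lies between $c\int u^{*2}$ and $C\int u^{*2}(1+|y|)^{j+1}$. Lemma A.1 and the exponential decay of $u^*$ then give
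$$
c\,\|u^*\|\,\ell(\|u^*\|)^{-1/2}\le h\le C\|u^*\|\,\ell(\|u^*\|)^{1+j/2}. \tag{5}
$$

**A conformal map.** Let $S=\{0<\Re z<1\}$. Continue $R$ analytically from $(0,\mu_-)$ to the upper half of $S$, and put
$$
\Theta(z)=\frac{\pi}{J_1}\int_z^{\mu_-}R(t)\,dt .
$$
In the variable $-\cos\pi z$, which ranges over the upper half-plane, this is a Schwarz–Christoffel integral with four right angles. It maps the half-strip conformally onto a rectangle, sending $0,\mu_-,\mu_+,1$ to $\lambda,0,-i\pi,\lambda-i\pi$. Equality of opposite sides gives the second formula for $J_0$ in Section 2.2.

By reflection, $\Phi=e^{\Theta}$ maps $S\setminus I$ conformally onto the annulus with radii $1$ and $e^\lambda$. It extends analytically across $\partial S$, where $|\Phi|=e^\lambda$, and $\Phi'(0)/\Phi(0)=-\lambda\sigma_-$.

The function $\zeta=(\Phi+\Phi^{-1})/2$ extends across $I$. It maps $S$ conformally onto the ellipse with foci $\pm1$ and semi-axis sum $e^\lambda$, and maps $I$ onto $[-1,1]$.

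Put $\omega=\lambda^{-1}\log|\Phi|$, so that $|\nabla\omega|=|R|/J_0$. For $0<\theta<1$, the level set $\Gamma_\theta=\{\omega=\theta\}$ is a closed curve around $I$. With $H(z)=\int\nu(d\mu)/(z-\mu)$, Cauchy's formula gives
$$
\int_I\chi\,d\nu=\frac1{2\pi i}\oint_{\Gamma_\theta}\chi(z)H(z)\,dz\qquad\text{for }\chi\text{ analytic in }S. \tag{6}
$$

**Lemma A.2.** On $\partial S$, $|H|\le C\|u\|_1$. For $0<\theta'<\theta<1$, we have $|H|\le C_{\theta,\theta'}\|u\|^{\theta'}$ on $\Gamma_\theta$.

*Proof.* On the lines $\Re z=0$ and $\Re z=1$, respectively,
$$
H(z)=-\tau\int_{-\infty}^0e^{-\tau zy}G(y)\,dy,\qquad H(z)=\tau\int_0^\infty e^{-\tau zy}G(y)\,dy .
$$
Both are at most $\tau2^\tau\|u\|_1$ in modulus. Also, $H$ vanishes at infinity and is bounded on $\Gamma_{\theta_0}$ for each fixed $\theta_0>0$. The two-constants theorem gives $|H|\le C\|u\|_1^{(\theta-\theta_0)/(1-\theta_0)}$ on $\Gamma_\theta$. Take $\theta_0$ small and use (4). ∎

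**Lemma A.3.** Let $f=u$ or $f=\Delta$, with $\|f\|\ge m^{-1/2}$, and let $y^*$ maximize $|f|$. For each fixed $\kappa''>\kappa$, we have $\bar f(y^*)\ge c\,m^{-\kappa''}$.

*Proof.* By reflection, suppose $y^*\le0$. Choose $s>\sigma_-$ with $s\mu_-/2\le\kappa''$. For small $\xi>0$,
$$
\theta:=\omega(\xi)=1-J_0^{-1}\int_0^\xi R>1-s\xi>0 .
$$
Write each difference of cosines in $R$ as a product of sines. Since $|\sin(a+it)|\ge|\sin a|$, we get $|R(a+it)|\le R(a)$ for $0\le a<\mu_-$. Integrating $\nabla\omega$ horizontally from the imaginary axis gives $\omega(a+it)\ge\omega(a)>\theta$ for $a<\xi$. Hence $\Gamma_\theta\subset\{\Re z\ge\xi\}$.

Fix $\theta'\in(1-s\xi,\theta)$. By (6) and Lemma A.2, $|u(y)|\le Ce^{\xi\tau y}\|u\|^{\theta'}$ for $y\le0$. It follows that
$$
|f(y)|\le Ce^{\xi\tau y}\|f\|^{1-s\xi},\qquad y\le0 .
$$
For $f=\Delta$, this step integrates the bound for $u=\Delta'$ and uses Lemma A.1; the strict inequality $\theta'>1-s\xi$ absorbs the logarithm. At $y=y^*$ we obtain $e^{\tau y^*}\ge c\|f\|^s\ge cm^{-s/2}$. Finally, $\bar f(y^*)\ge ce^{\tau\mu_-y^*}$. ∎

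### Appendix 2. Construction of the Hidden Changes

Here $\nu(d\mu)=v(\mu)\,d\mu$, where $v$ is real and continuous, and $|v|\le w$. If $\int bv=0$, then for a small constant $c_1>0$, Assumption 2 makes
$$
\pi_1(d\mu)=\pi_0(d\mu)+c_1b(\mu)v(\mu)\,d\mu \tag{7}
$$
a probability measure. The corresponding independent model has $\Delta'=c_1u$. If $\pi_0$ has a continuous density, so does $\pi_1$.

A function $v$ constructed for $(\tau^*,I^*)$ can be used in the same way. We pull it back to $I$ by the affine map, which changes $w$ only by a constant factor. Then $u^*$ is a fixed multiple of the constructed function.

**Lemma A.4.** Let $\eta>0$. Given any $n\ge1$ homogeneous linear conditions, some $v$ satisfies them and has $\|u\|\ge c_\eta e^{-(\lambda+\eta)n}$.

*Proof.* By counting dimensions, we can take $v=w\,P(\zeta)$ with $P$ a real polynomial of degree at most $n$ and $\max_{[-1,1]}|P|=1$. By Markov's polynomial inequality, $|P(\zeta)|\ge1/2$ on a subinterval of $I$ of length at least $c/n^2$. Bernstein's growth inequality gives $|P(\zeta)|\le|\Phi|^n$. Apply (6) on $\Gamma_{1/2}$ and Lemma A.2. For every $\theta'\in(0,1/2)$,
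$$
c\,n^{-2j-2}\le\int_Iw\,P(\zeta)^2\,d\mu\le C_{\theta'}\,e^{\lambda n/2}\|u\|^{\theta'} .
$$
Take $\theta'$ close to $1/2$. ∎

The next lemma shows that the location bound in Lemma A.3 is sharp.

**Lemma A.5.** Let $0<s<\sigma_-$. There is $\delta>0$ such that, for large $m$ and any two homogeneous linear conditions, some $v$ satisfies them and has
$$
\|u\|\ge m^{-1/2+2\delta},\qquad |u(y)|\le m^{-1/2-2\delta}\quad\text{for }\tau y\ge-\tfrac s2\log m .
$$

*Proof.* **Step 1: the perturbation.** Fix $s<s_1<s_2<\sigma_-$. Choose an integer $k_0$ so large that $a=\lambda k_0$ satisfies $a\sigma_--1>as_2$. For a large integer $n$, define
$$
\Psi(z)=\frac{\Phi(z)^{-k_0}}{1+z},\qquad \Xi(z)=Q(z)w(z)\Psi(z)^n,\qquad v(\mu)=-\frac1\pi\Im\,\Xi(\mu+i0).
$$
Here $Q$ is a real polynomial of degree at most two, whose coefficients have absolute sum one. We choose it so that $v$ satisfies the two conditions. Then $v$ is continuous and $|v|\le w$. Collapsing the contour onto $I$ shows that (6) holds with $\Xi$ in place of $H$.

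**Step 2: the contour.** At zero, the derivative of $\log|\Psi|$ in the real direction is $a\sigma_--1$. It therefore exceeds $as_2$ on a small square $|\Re z|,|\Im z|\le\beta$. Put $\xi(t)=(\beta-|t|)_+$. Then, for all real $t$,
$$
|\Psi(-\xi(t)+it)|\le \frac{e^{-a-as_2\xi(t)}}{(1+t^2)^{1/2}},\qquad |\Psi(1+it)|=\frac{e^{-a}}{(4+t^2)^{1/2}} .
$$
Let $\gamma_-$ be the curve $-\xi(t)+it$, and let $\gamma_+$ be the line $\Re z=1$. The function $e^{-a(s_2-s_1)\xi(t)}(1+t^2)^{-1/2}$ has supremum less than one and decays like $1/|t|$. The polynomial $Qw$ has bounded degree and coefficients. So, for some $\epsilon>0$ and all large $n$,
$$
\int_{\gamma_-}e^{s_1an|\Re z|}\,|\Xi|\,|dz|+\int_{\gamma_+}|\Xi|\,|dz|\le Ce^{-(1+\epsilon)an}. \tag{8}
$$
Since $\Xi$ vanishes at infinity in the strip, we may move the contour to $\gamma_-\cup\gamma_+$. With $\chi(z)=e^{\tau zy}$ and $\tau y\ge-s_1an$, (8) gives $|G(y)|\le C(1+e^{\tau y})e^{-(1+\epsilon)an}$. Thus
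$$
|u(y)|\le Ce^{-(1+\epsilon)an}\qquad\text{for }\tau y\ge-s_1an. \tag{9}
$$

**Step 3: the size.** Take $z_0\in\{0,\pm i/n\}$ and $\chi(z)=1/(z_0-z)$. Moving the contour now crosses the pole $z_0$, whose distance from $\gamma_\pm$ is bounded below. By (8),
$$
|H(z_0)-\Xi(z_0)|\le Ce^{-(1+\epsilon)an}.
$$
At all three points, $|w\Psi^n|\ge ce^{-an}$. Lagrange interpolation shows that $|Q|\ge c/n^2$ at one of them. Lemma A.2 then gives
$$
\|u\|_1\ge c\,n^{-2}e^{-an}. \tag{10}
$$

Choose $\delta>0$ so small that $(1+\epsilon)(\frac12-3\delta)>\frac12+2\delta$ and $s_1(\frac12-3\delta)>\frac s2$. Take $n=\lfloor(\frac12-3\delta)a^{-1}\log m\rfloor$. The claims follow from (9), (10) and (4). ∎

### Appendix 3. Fluctuations of the Test Statistic

Let $P_t$ be the stationary law of $Y_t$ for the model in force at time $t$. For an interval $B$, put $\bar F(B)=\int_B\bar f$ and
$$
Z(B)=\max_{k\le n_m}\Big|\sum_{t\le k}\{\mathbb 1(Y_t\in B)-P_t(B)\}\Big| .
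$$

**Lemma A.6.** Under Assumption 1, every interval $J$ satisfies $E\sup_{B\subset J}Z(B)\le C(\sqrt{m\bar F(J)}+1)$, where the supremum is over intervals.

*Proof.* We treat the two regimes separately, numbering time from one in each. Fix $B$ with $\beta=\bar F(B)\ge1/m$, and let $\xi_t$ be the summand. All conditional densities given the past are at most $C\bar f$. So, for $1\le l\le t$,
$$
|E(\xi_t\mid\mathcal F_{t-l})|\le C\min(\beta,\varrho^l)\le C\sqrt\beta\,\varrho^{l/2}.
$$
Write $\xi_t=E(\xi_t\mid\mathcal F_0)+\sum_{l=0}^{t-1}e_{t,l}$, where $e_{t,l}=E(\xi_t\mid\mathcal F_{t-l})-E(\xi_t\mid\mathcal F_{t-l-1})$. For each $l$, these are martingale differences in $t$. The Burkholder–Rosenthal inequality [13, Theorem 2.11] states that martingale differences $e_t$ satisfy
$$
E\max_k\Big|\sum_{t\le k}e_t\Big|^4\le C\,E\Big(\sum_tE(e_t^2\mid\text{past})\Big)^2+C\sum_tEe_t^4 .
$$
For $l=0$, the conditional second and fourth moments are at most $C\beta$. For $l\ge1$, we have $|e_{t,l}|\le C\sqrt\beta\varrho^{l/2}$. Summing over $l$ gives $\|Z(B)\|_{L^4}\le C\sqrt{m\beta}$.

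Enlarging $J$ if needed, assume $\bar F(J)\ge1/m$. Bisect $J$ repeatedly by $\bar F$-mass until the pieces have mass in $[1/m,2/m)$. Any subinterval lies between two unions of consecutive finest pieces that differ by at most two pieces. Each union splits into at most two pieces from each level. Therefore
$$
E\sup_{B\subset J}Z(B)\le C+C\sum_{l\ge0}2^{l/4}\sqrt{m\bar F(J)2^{-l}},
$$
which proves the lemma. ∎

Write
$$
D(m,k,x)=\frac{(k-k^*)_+}{\sqrt m}\,\Delta(y)+E_m(k,y), \tag{11}
$$
with $\Delta=0$ under $H_0$. Then $|E_m(k,y)|\le(N+2)m^{-1/2}Z((-\infty,y])$, and $Z((-\infty,y])=Z((y,\infty))$. Lemma A.6 gives, uniformly over the models,
$$
E\sup_{k,y}|E_m(k,y)|\le C,\qquad E\sup_{k,\;y:\,\bar f(y)\ge1/m}\frac{|E_m(k,y)|}{\sqrt{\bar f(y)}}\le C\log m. \tag{12}
$$
For the second bound, cover the range of $y$ by $O(\log m)$ unit intervals. On each of them, $\bar f(y)$ is comparable to the $\bar F$-mass of the smaller half-line containing that interval.

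### Appendix 4. Proof of Theorem 3.1

We need an auxiliary sampling fact, for which we claim no novelty. Its polynomial case is classical [14]. For general $n$-dimensional spaces a factor $\sqrt n$ is lost [15], so we include a proof for the spaces used here. The random selection in Step 2 is a standard device from restricted invertibility [16].

**Lemma A.7.** Let $V$ be a space of bounded continuous functions on $\mathbb R$, of dimension $n\ge2$, in which every nonzero function has at most $n-1$ zeros. For $0<\eta<1$ there is a set $Z$ of at most $(1+\eta)n$ points with $\|f\|\le C_\eta\max_Z|f|$ for all $f\in V$. The constant depends only on $\eta$.

*Proof.* Let $Z$ be any finite set of at least $n$ points. The functions in $V$ vanishing at a fixed point to the right of $Z$ form a Haar space of dimension $n-1$ to the left of that point. The Chebyshev alternation theorem therefore supplies $T\in V$ with $|T|\le1$ on $Z$ and $T(t_i)=(-1)^i$ at points $t_1<\dots<t_{n-1}$ of $Z$. Call these points nodes.

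Let $y<z$ be two other points of $Z$. By Cramer's rule, there is a relation $\sum_tc_tf(t)=0$ on $V$, supported on the nodes, $y$ and $z$, with nonzero coefficients of alternating signs. The products $c_tT(t)$ at nodes outside $[y,z]$ all have the same sign. Taking $f=T$ gives
$$
\sum_{t\notin[y,z]}|c_t|\le\sum_{t\in[y,z]}|c_t|. \tag{13}
$$

**Step 1.** By compactness, start with a finite $Z$ for which $\|f\|\le2\max_Z|f|$ on $V$. Let $U\in V$ be nonzero and vanish at the nodes. Keep the nodes and, from each run of consecutive non-nodes, one point maximizing $|U|$.

For a discarded point $y$ and the kept point $z$ of its run, taking $f=U$ in their relation gives $|c_z|\le|c_y|$. By (13), $|f(y)|$ is then at most three times the maximum over the kept points. We now have fewer than $2n$ points and constant $6$.

**Step 2.** Suppose $(1+\eta)n<|Z|<2n$, and choose nodes for this $Z$. Pairing consecutive non-nodes gives at least $\eta n/3$ disjoint intervals $[y,z]$. At least $\eta n/6$ of them contain at most $12/\eta$ points of $Z$. By (13), each of those contains a point $s$ such that, on $V$,
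$$
f(s)=\sum_{t\in Z\setminus\{s\}}b_{st}f(t),\qquad \sum_t|b_{st}|\le M:=24/\eta .
$$
Select these points independently with probability $1/(4M)$. Call a selected $s$ good if the sum of $|b_{st}|$ over selected $t$ is at most $1/2$. By Markov's inequality, some selection has at least $\eta^2n/1152$ good points.

The set $Z'$ of good points satisfies $\max_{Z'}|f|\le\frac12\max_{Z'}|f|+M\max_{Z\setminus Z'}|f|$. Deleting $Z'$ thus multiplies the constant by at most $2M$. After $O(\eta^{-2})$ repetitions, at most $(1+\eta)n$ points remain. ∎

*Proof of Theorem 3.1(a).* Put
$$
L(y,z)=b(z)^{-1}\int_{-\infty}^ye^{\tau zt}(1+e^t)^{-\tau}\,dt .
$$
This is analytic in $z\in S$. It is bounded by $b(\Re z)/|b(z)|$, and hence uniformly in $y$ on compact subsets of $S$.

Interpolate $L(y,\cdot)$ by a polynomial in $\zeta$ at the preimages $z_1,\dots,z_n\in I$ of the $n$ Chebyshev points. For each $\theta<1$, Hermite's remainder formula on $\zeta(\Gamma_\theta)$ bounds the error on $I$ by $C_\theta e^{-\lambda\theta n}$. Integrating against $\pi_1-\pi_0$ gives
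$$
\|\Delta-f\|\le C_\theta e^{-\lambda\theta n}\quad\text{for some } f\in V=\operatorname{span}\{L(\cdot,z_i):i\le n\}.
$$

A nontrivial combination of the $L(\cdot,z_i)$ vanishes at $-\infty$. Its derivative is a positive function times a sum of $n$ real exponentials, so it has at most $n-1$ zeros. By Rolle's theorem, the combination itself has at most $n-1$ real zeros.

Apply Lemma A.7 with a small $\eta'$ and $n=\lfloor d/(1+\eta')\rfloor$, adding arbitrary points to reach $d$. Taking $\theta$ close to one proves (1); small $d$ is covered by the constant.

By (11) and (12), $T_m=O_p(1)$ under $H_0$, while under $H_a$
$$
T_m\ge c\sqrt m\,\max_i|\Delta(y_i)|-O_p(1), \tag{14}
$$
uniformly over the models. A large constant threshold gives the bound on $r_m$.

*Proof of Theorem 3.1(b).* Apply Lemma A.4 with the $d+1$ conditions $\int bv=0$ and $\int_{-\infty}^{y_i}u=0$, and use (7). By Lemma A.1, $\|\Delta\|\ell(\|\Delta\|)\ge c\|u\|$. This gives the stated size after adjusting $\eta$. By (11) and (12), $T_m=O_p(1)$.

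If both models are independent, the data available to a grid procedure have the same law under $H_0$ and $H_a$. Hence $r_m\ge\|\Delta\|$.

For the term $m^{-1/2}$, fix $v$ with $\int bv=0$ and $u\ne0$. Use $t\,m^{-1/2}v$ in (7). Then $\|\Delta\|=ct\,m^{-1/2}$ and $|f_1-f_0|\le t\,m^{-1/2}f_0$. The chi-square divergence between the full samples is at most $e^{Ct^2}-1$. For small fixed $t$, their total variation distance is less than $1-2\alpha$. ∎

### Appendix 5. Proofs of Proposition 3.1 and Theorems 4.1(a) and 4.2(a)

Say that a grid *resolves* $f$ if it contains points $y'<y''$ with
$$
(\log m)^{-2}\le y''-y'\le2,\qquad |f|\ge\|f\|/2\ \text{ on }[y',y''].
$$

If the grid resolves $\Delta$, then (14) gives the Kolmogorov claims.

For the Hellinger claims, raise an alarm when $|D(m,k,x_i)|>(\log m)^2\sqrt{\bar f(y_i)}$ at some grid point with $\bar f(y_i)\ge1/m$. By (12), the false alarm probability tends to zero.

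Suppose $h\ge m^{-1/2}(\log m)^C$ with $C$ large, and that the grid resolves $u^*$. By (5), $\|u^*\|\ge m^{-1/2}(\log m)^5$. Since $|u^*|\le C\sqrt{\bar f}$, both $y'$ and $y''$ satisfy $\bar f\ge1/m$. On $[y',y'']$, the function $u^*$ has constant sign and $\bar f$ varies by a bounded factor. Integrating $\Delta'=u^*\sqrt{\bar f}$ shows that, at one of the two points,
$$
|\Delta|\ge c\,m^{-1/2}(\log m)^3\sqrt{\bar f}.
$$
By (11) and (12), the power tends to one.

It remains to show that the grids resolve $f=\Delta$ or $f=u^*$ whenever $\|f\|\ge m^{-1/2}$. Let $y^*$ maximize $|f|$. Exponential decay gives $|y^*|\le C\log m$.

**The grid of Proposition 3.1.** By Lemma A.1, the derivative of $t\mapsto f(\sinh t)$ is at most $C\|f\|\log m$ in modulus. For large $C_1$, the endpoints of the cell containing $y^*$ therefore resolve $f$.

**The quantile grids.** Choose $\kappa''<\min(\kappa',1)$, with $\kappa''>\kappa$ if $f=\Delta$ and $\kappa''>\kappa_H$ if $f=u^*$. Lemma A.3 gives $\bar f(y^*)\ge cm^{-\kappa''}$. For $u^*$, this uses the envelope $\sqrt{\bar f}$ and the identity $\kappa_H=2\kappa(I^*)$.

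Let $J$ be either of the intervals $y^*\pm[1,2](\log m)^{-2}$. By (2),
$$
F_0(J)\ge\bar F(J)(\log m)^{-C}\ge m^{-\kappa''-o(1)},
$$
which is much larger than $1/d$. So $J$ contains a population quantile. By Lemma A.6, its empirical mass in the initial sample is $(1+o_p(1))F_0(J)$, uniformly over the alternatives. So it also contains a sample quantile with probability tending to one. By Lemma A.1, one grid point from each of the two intervals resolves $f$. The bounds (12) are uniform in $y$, so they apply to random grids as well. ∎

### Appendix 6. Proofs of Theorems 4.1(b), 4.1(c) and 4.2(b)

A half-line of $F_0$-mass $o(1/d)$ contains no population quantile of the grid for large $m$. By Markov's inequality, it contains no sample quantile with probability tending to one. On that event, a grid procedure cannot distinguish between values of a new observation within the half-line.

*Proof of Theorem 4.1(b).* By reflection, suppose $\kappa=\mu_-\sigma_-/2$. Choose $s<\sigma_-$ with $s\mu_-/2>\kappa'$, and put $Y=s\log m/(2\tau)$. Then
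$$
F_0(-Y)\le Cm^{-s\mu_-/2}=o(1/d).
$$
Apply Lemma A.5 with the condition $\int bv=0$, and use (7). Lemma A.1 gives $\|\Delta\|\ge m^{-1/2+\delta}$. For $y\ge-Y$, the identity $\Delta(y)=-\int_y^\infty\Delta'$ and exponential decay give
$$
|\Delta(y)|\le Cm^{-1/2-2\delta}\log m .
$$
The first term of (11) thus tends to zero on the grid, and $T_m=O_p(1)$. ∎

*Proof of Theorem 4.1(c).* Since $\log d=o(\log m)$, we can choose $Y=o(\log m)$ such that both tails outside $[-Y,Y]$ have $F_0$-mass $o(1/d)$. Fix $\eta>0$ and let $n=\lceil\eta\log m\rceil$. Apply Lemma A.4 with the $n+2$ conditions
$$
\int bv=0,\qquad \int_{-\infty}^0u=0,\qquad \int\mu^iv(\mu)\,d\mu=0\quad(0\le i<n).
$$
By Lemma A.1, the model (7) has $\|\Delta\|\ge m^{-2\lambda\eta}$ for large $m$. Taylor's formula in (3) gives
$$
|u(y)|\le Ce^{\tau Y}(e\tau Y/n)^n\le m^{-3},\qquad |y|\le Y,
$$
because $Y/n\to0$. Also $\Delta(0)=0$. Hence the two laws of $Y_t$, clipped to $[-Y,Y]$, differ by $O(Ym^{-3})$ in total variation.

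Both models are independent, so the data available to a grid procedure differ by $o(1)$ in total variation. Therefore $r_m\ge m^{-2\lambda\eta}$ for large $m$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 4.2(b).* Mark the quantities belonging to $I^*$ with a star. By reflection, suppose $\kappa_H=\mu_-^*\sigma_-^*$. Choose $s<\sigma_-^*$ with $s\mu_-^*>\kappa'$, and put $Y=s\log m/(2\tau^*)$. Since $\tau\mu_-=2\tau^*\mu_-^*$,
$$
F_0(-Y)\le Cm^{-s\mu_-^*}=o(1/d).
$$

Apply Lemma A.5 to $(\tau^*,I^*)$ and pull $v$ back to $I$. Use the two conditions to impose $\int bv=0$ and $\Delta(-Y)=0$. By (5), $h(F_0,F_1)\ge m^{-1/2+\delta}$.

The two laws of $\max(Y_t,-Y)$ have the same atom at $-Y$. By (2), Lemma A.5 and the exponential decay of $u^*$, their chi-square divergence is
$$
\int_{-Y}^\infty\frac{(\Delta')^2}{f_0}\le C\int_{-Y}^\infty u^*(y)^2(1+|y|)^{j+1}\,dy\le Cm^{-1-4\delta}(\log m)^{j+2}=o(1/m).
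$$
There are $O(m)$ independent observations after the change, and the earlier observations have the same law under both hypotheses. The data available to a grid procedure therefore differ by $o(1)$ in total variation, which proves both claims. ∎
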